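\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Degenerate $U$- and $V$-statistics under $\tau$-dependence:\\ The critical decay rate for locally Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider degenerate $U$-statistics of degree two for integrable, stationary $\R^d$-valued sequences with coupling coefficients $\tau_r=O(r^{-a})$. As in Leucht (2012), the kernel has moments of order $\nu$, and its Lipschitz modulus, maximized over small shifts, has moments of order $\eta$ under all couplings. For $1\le\eta<\nu<\infty$ and $\nu>2$, we show that these assumptions guarantee a limit distribution if and only if
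\[
a>\frac{1+1/\eta-1/\nu}{1-2/\nu}.
\]
At the critical rate we construct a real-valued process for which the statistic is not tight under any centering. The same rate is critical for the corresponding conditions on model-based bootstrap schemes. If the shifts are omitted, the critical rate is obtained by doubling the term $1/\eta-1/\nu$.
\end{abstract}

\section{Introduction}

Goodness-of-fit tests of $L_2$-type lead to degenerate $U$- and $V$-statistics, whose critical values usually have to be found by resampling. Leucht \cite{L12} derived the limit distributions of these statistics, and the consistency of model-based bootstrap methods, for $\tau$-dependent observations. Her general theorems allow kernels that are unbounded, indefinite and only locally Lipschitz continuous. Their assumptions are tied together by a number $\delta\in(0,1)$. The kernel needs moments of some order $\nu>(2-\delta)/(1-\delta)$, its Lipschitz modulus needs moments of order $\eta=1/(1-\delta)$, and the dependence coefficients must satisfy $\sum_r r\tau_r^{\delta^2}<\infty$. For $\tau_r\asymp r^{-a}$ the last condition reads $a>2/\delta^2$.

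We determine how far this rate can be lowered. Throughout, $1\le\eta<\nu<\infty$ and $\nu>2$. This includes all the pairs just described. Put
\begin{equation}\label{eq:crit}
a_m=a_m(\eta,\nu):=\frac{1+m(1/\eta-1/\nu)}{1-2/\nu},\qquad m=1,2.
\end{equation}
Our first main result is a lower bound. There are a real-valued process with $\tau_r=O(r^{-a_1})$ and a kernel with the required moment and smoothness properties such that the normalized statistic escapes to infinity, however it is centered. Our second main result is that every $a>a_1$ suffices, in every dimension. Both statements have bootstrap counterparts.

In terms of $\delta$, the exponent $2/\delta^2$ can be replaced by $(3-3\delta+\delta^2)/\delta$ and by nothing smaller. For instance, at $\delta=1/2$ it drops from $8$ to $7/2$. We also settle the role of a detail of the smoothness condition in \cite{L12}, where the modulus is maximized over small shifts of two arguments. The shifts enter there through the supports of the wavelets. They turn out to affect the answer: without them the critical exponent is $a_2$.

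The counterexamples combine two kinds of memory that the coefficient $\tau$ hardly registers. A value may persist for a long time if it is rare, and a digit of the observations may persist for a long time if it is small. Our kernel is steep in one argument exactly when the other argument is rare, so that the two effects multiply.

For sufficiency, we replace the second moment calculations of \cite{L12} by an $L_1$-inequality. The kernel is expanded in tent functions, with the value of least modulus on each cell as coefficient. This choice preserves moment bounds under all joint laws simultaneously. Each piece of the expansion is then estimated on pairs of separated time blocks.

Section~\ref{S2} reviews earlier work and states the results on limit distributions. Section~\ref{S3} treats the bootstrap, and Section~\ref{S4} applies the results to the conditions of \cite{L12}. Section~\ref{S5} contains the proofs.

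\section{The critical rate for $U$- and $V$-statistics}\label{S2}

\subsection{Survey of literature}

Let $(X_n)_{n\in\N}$ be strictly stationary with values in $\R^d$ and marginal law $P$. For a symmetric kernel $h$ with $\int h(x,y)P(dx)=0$ for all $y$, set
\[
nU_n=\frac1n\sum_{1\le i\ne j\le n}h(X_i,X_j),\qquad nV_n=\frac1n\sum_{i,j=1}^nh(X_i,X_j).
\]
Second moment bounds under dependence go back to Yoshihara \cite{Y76} for absolutely regular sequences. Dehling and Wendler \cite{DW10} treated strong mixing under a continuity condition on $h$, and Giraudo \cite{G21} studied functionals of i.i.d.\ sequences. Limit laws have been obtained from absolutely convergent tensor expansions of the kernel \cite{BV08,DG14} and, on the real line, from conditions on its variation \cite{BZ14}.

Several papers after \cite{L12} exploit positive semidefiniteness of $h$. Leucht and Neumann treated such kernels for ergodic data under a martingale-type condition \cite{LN13a}, and for $\tau$-dependent data under Lipschitz continuity \cite{LN13b}. Chwialkowski, Sejdinovic and Gretton \cite{CSG14} applied the latter work to kernel tests. Dehling, Sharipov and Wendler \cite{DSW15} used a Hilbert space approach. None of these results covers the whole class of kernels in \cite[Theorems 2.2 and 3.1]{L12}. We know of no earlier improvement of the rate for that class, and of no matching lower bound.

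The sample mean offers a comparison. For strongly mixing variables with $\nu$ moments, Ibragimov's central limit theorem \cite{I62} applies when the mixing exponent exceeds $\nu/(\nu-2)$. This is the value of \eqref{eq:crit} at $m=0$. Markov chains with long rare excursions show that such conditions are essentially optimal; see Davydov \cite{D73} and Doukhan, Massart and Rio \cite{DMR94}. We borrow from these examples the idea of holding a rare value.

\subsection{Main results}

Write $|x|$ for the $l_1$-norm and $\F_i=\sigma(X_1,\dots,X_i)$. The coefficient of Dedecker and Prieur \cite{DP05} is
\[
\tau(\mathcal M,X)=\E\sup_{\operatorname{Lip}(\varphi)\le1}\Bigl|\int\varphi\,dP_{X|\mathcal M}-\E\varphi(X)\Bigr|.
\]
As in \cite{L12}, we use the nonincreasing sequence
\[
\tau_r=\sup\{\tau(\F_i,(X_{t_1},X_{t_2},X_{t_3})):\ i\in\N,\ i+r\le t_1\le t_2\le t_3\}.
\]
By the coupling property of $\tau$ \cite{DP05}, for all $i,r$ there is, on an enlarged space, a variable
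\begin{equation}\label{eq:couple}
\widetilde X\sim P,\quad\text{independent of }\F_i,\quad\text{with }\E|X_{i+r}-\widetilde X|\le\tau_r.
\end{equation}
Let $\mathcal Q$ consist of $P\otimes P$ and the laws of $(X_1,X_{1+r})$, $r\ge1$. Put
\[
\|g\|_{(q)}=\sup_{Q\in\mathcal Q}\Bigl(\int|g|^q\,dQ\Bigr)^{1/q}.
\]
For constants $K<\infty$ and $A\ge0$, our assumptions are as follows.
\begin{itemize}
\item[(B1)] $(X_n)_n$ is strictly stationary, $\E|X_1|\le K$, and $\tau_r\le Kr^{-a}$ for all $r\in\N$.
\item[(B2)] The kernel $h$ is symmetric and degenerate under $P$, and $\|h\|_{(\nu)}\le K$.
\item[(B3)] There is a continuous $f:\R^{4d}\to[0,\infty)$ with
\[
|h(x,y)-h(\bar x,\bar y)|\le f(x,\bar x,y,\bar y)\,(|x-\bar x|+|y-\bar y|)
\]
everywhere. For any joint law of variables $Y_1,\dots,Y_4\sim P$,
\begin{equation}\label{eq:B3}
\E\max_{w_1,w_2\in[-A,A]^d}f(Y_1,Y_2+w_1,Y_3,Y_4+w_2)^\eta\le K.
\end{equation}
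\end{itemize}
From now on,
\[
m=1\ \text{ if }A>0,\qquad m=2\ \text{ if }A=0.
\]
We write (B3$^+$) for (B3) with an additional factor $1+|Y_5|$ inside the expectation, where $Y_5\sim P$ is coupled arbitrarily with the other variables. Condition (A4)(i) of \cite{L12} has $A>0$ and the factor $|Y_5|$. It follows from (B3$^+$). It implies (B3), as one sees by taking $Y_5$ independent; if $X_1=0$ a.s., then (B3) holds by continuity.

The first step is to replace $f$ by a function of one variable.

\begin{lem}\label{l:env}
Under \textup{(B3)} there is a Borel function $F:\R^d\to[1,\infty]$ with $P(F>\lambda)\le C(K,\eta)\lambda^{-\eta}$ for all $\lambda>0$, such that $g=h$ satisfies condition $(\mathrm L_m)$ below. Here $\Delta=|x-\bar x|+|y-\bar y|$.
\begin{align*}
(\mathrm L_1)\qquad&|g(x,y)-g(\bar x,\bar y)|\le[F(x)+F(y)]\,\Delta&&\text{whenever }\Delta\le A,\\
(\mathrm L_2)\qquad&|g(x,y)-g(\bar x,\bar y)|\le[F(x)+F(y)+F(\bar x)+F(\bar y)]\,\Delta&&\text{everywhere}.
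\end{align*}
\end{lem}

For a function of one variable let $\bar\varphi=\varphi-\int\varphi\,dP$. For a function $g$ of two variables, not necessarily symmetric, let $\bar g$ be the result of centering in both arguments. Define the seminorm
\[
T(g)=\sup_{n\in\N}\frac1n\,\E\Bigl|\sum_{1\le i<j\le n}\bar g(X_i,X_j)\Bigr|.
\]
The following inequality is the core of the positive results.

\begin{lem}\label{l:main}
Assume \textup{(B1)} with $a>a_m$. Let $F\ge1$ be Borel with $P(F>\lambda)\le K\lambda^{-\eta}$ for all $\lambda>0$. If $g$ is continuous and satisfies $(\mathrm L_m)$ and $\|g\|_{(\nu)}\le K$, then
\[
T(g)\le C\|g\|_{(\nu)}^{\kappa}.
\]
The constants $C<\infty$ and $\kappa>0$ depend only on $d,a,\eta,\nu,A,K$.
\end{lem}

\begin{thm}\label{t:pos}
Assume \textup{(B1)--(B3)} with $a>a_m$. Then
\[
nU_n\stackrel d\longrightarrow Z=c_0+\sum_k\lambda_k(N_k^2-1)
\]
for some $c_0\in\R$ and a square summable sequence $(\lambda_k)$, where the $N_k$ are independent standard normal variables. If also $\E|h(X_1,X_1)|<\infty$, then $nV_n\stackrel d\longrightarrow Z+\E h(X_1,X_1)$.
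\end{thm}

The conclusion already fails at the endpoint.

\begin{thm}\label{t:neg}
For every $A\ge0$ there are a real-valued process and a kernel that satisfy \textup{(B1)} with $a=a_m$, \textup{(B2)} and \textup{(B3$^+$)}, such that $U_n=V_n$ and
\begin{equation}\label{eq:escape}
\sup_{x\in\R}\PP(|nU_n-x|\le M)\longrightarrow0\qquad\text{for every }M<\infty.
\end{equation}
\end{thm}

Adding zero coordinates gives the same example in $\R^d$. Hence, in each dimension, (B1)--(B3) guarantee convergence of $nU_n$ if and only if $a>a_m$.

\begin{rem}
The formula \eqref{eq:crit} can be read off from the example. A value of probability $p$ may be held for $p^{-1/a}$ steps. When one argument takes this value, the kernel may have height $p^{-1/\nu}$ and slope $p^{-1/\eta}$ in the other argument. It can therefore read a digit of size $\varepsilon=p^{1/\eta-1/\nu}$, and such a digit may be held for $\varepsilon^{-1/a}$ steps. The resulting contribution to the limiting variance is of order
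\[
p^{-2/\nu}\cdot p^{1-1/a}\cdot\varepsilon^{-1/a}.
\]
This tends to zero with $p$ exactly when $a>a_1$. If $A=0$, the rare value may itself lie within distance $\varepsilon$ of a much more frequent one. This gives a second factor $\varepsilon^{-1/a}$.
\end{rem}

\begin{rem}
The number of future variables in $\tau_r$ is not responsible for the lower bound. In Theorem~\ref{t:neg}, one coupling works for the entire future. The optimality statements concern polynomial rates and the class (B1)--(B3) as a whole. We make no such claim for subclasses, such as globally Lipschitz kernels.
\end{rem}

\section{The critical rate for general bootstrap methods}\label{S3}

As in \cite[Section 3]{L12}, let $h$ and $f$ depend on a Euclidean parameter with true value $\theta$ and estimator $\widehat\theta_n$. Given $\mathbb X_n=(X_1,\dots,X_n)$, a bootstrap process $(X_k^*)_k$ is generated. The statistics $U_n^*$ and $V_n^*$ are computed from $X_1^*,\dots,X_n^*$ with kernel $h(\cdot,\cdot,\widehat\theta_n)$. We assume the following.
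\begin{itemize}
\item[(B1$^*$)] $\widehat\theta_n\to\theta$ in probability. For some neighbourhood $U(\theta)$, each function $h(x,y,\cdot)$ is continuous on $U(\theta)$, and $f$ is continuous on $\R^{4d}\times U(\theta)$. For each $r$, the conditional law of $(X_1^*,X_{1+r}^*)$ converges weakly, in probability, to the law of $(X_1,X_{1+r})$.
\item[(B2$^*$)] There are sets $\mathfrak X_n$ with $\PP(\mathbb X_n\in\mathfrak X_n)\to1$ such that, given $\mathbb X_n=x_n\in\mathfrak X_n$, conditions (B1)--(B3) hold for $(X_k^*)_k$, $h(\cdot,\cdot,\widehat\theta_n)$ and $f(\cdot,\widehat\theta_n)$. The constants $a,\eta,\nu,A,K$ are those used for the original process.
\end{itemize}

\begin{thm}\label{t:boot}
Assume \textup{(B1)--(B3)} at $\theta$, together with \textup{(B1$^*$)} and \textup{(B2$^*$)}, where $a>a_m$.
\begin{itemize}
\item[(i)] $nU_n^*\stackrel d\longrightarrow Z$ in probability, with $Z$ from Theorem~\ref{t:pos}. If $\var(Z)>0$, then
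\[
\sup_x|\PP(nU_n^*\le x\mid\mathbb X_n)-\PP(nU_n\le x)|\stackrel{\PP}\longrightarrow0.
\]
\item[(ii)] If in addition $\E(|h(X_1^*,X_1^*,\widehat\theta_n)|\mid\mathbb X_n)\to\E|h(X_1,X_1,\theta)|<\infty$ in probability, the same statements hold for $V_n^*$ and $V_n$, with limit $Z+\E h(X_1,X_1,\theta)$.
\end{itemize}
\end{thm}

The rate is needed for the bootstrap process in its own right, even when the data are independent.

\begin{thm}\label{t:bootneg}
Let $A\ge0$ and $a=a_m$. There are i.i.d.\ real-valued observations, a kernel without parameter and a bootstrap scheme that satisfy \textup{(B1)--(B3)}, \textup{(B1$^*$)} and \textup{(B2$^*$)}, even with \textup{(B3$^+$)} in place of \textup{(B3)}, such that $nU_n$ has a nonconstant limit but
\[
\PP(nU_n^*\le x\mid\mathbb X_n)\longrightarrow\tfrac12\qquad\text{for every }x\in\R.
\]
\end{thm}

The scheme in Theorem~\ref{t:bootneg} is constructed for this purpose. It limits what can be deduced from the general conditions, and it makes no assertion about a particular method such as the residual bootstrap.

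\section{Application to the conditions of Leucht}\label{S4}

Theorems 2.2 and 3.1 of \cite{L12} impose two conditions on the dependence coefficients of the data and of the bootstrap process. The basic one, $\sum_r r\tau_r^\delta<\infty$, is part of (A1) and (A1$^*$) there. The additional one, $\sum_r r\tau_r^{\delta^2}<\infty$, is (A4)(ii) and (A3$^*$)(ii). In the next statement, the same $\delta$ is used for both processes, the trivial case $X_1=0$ a.s.\ is excluded, and the limit $Z$ is understood as in Theorem~\ref{t:pos}.

\begin{cor}\label{c:delta}
Fix $\delta\in(0,1)$, put $b(\delta)=(3-3\delta+\delta^2)/\delta$, and keep all other assumptions of \textup{\cite[Theorems 2.2 and 3.1]{L12}}.
\begin{itemize}
\item[(i)] The two summability conditions can be replaced by a bound $O(r^{-a})$ on the coefficients if and only if $a\ge b(\delta)$.
\item[(ii)] The additional summability condition can be deleted, while the basic one is retained, if and only if $\delta\ge(3-\sqrt5)/2$.
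\end{itemize}
\end{cor}

Since $b(\delta)=[1-(1-\delta)^3]/\delta^2$, the optimal exponent is always less than half of $2/\delta^2$. As $\delta\to0$, it grows only like $3/\delta$.

\section{Proofs}\label{S5}

We write $u=1/\nu$ and $v=1/\eta$, so that $0<u<v\le1$ and $u<1/2$. Note that
\begin{equation}\label{eq:av}
a_2>a_1>1+v.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proofs of the main theorems}

We use the following special case of the central limit theorem of Neumann \cite[Theorem 2.1]{N13}. Let $\xi_{n,1},\dots,\xi_{n,n}$ be centered and uniformly bounded, with $n^{-1}\var(\sum_i\xi_{n,i})\to\sigma^2$. Suppose that there is a summable sequence $(t_r)$ with
\[
|\cov(G,\xi_{n,j})|+|\cov(G,\xi_{n,j}\xi_{n,k})|\le t_{j-i}
\]
whenever $i<j\le k$ and $G$ is a function of $\xi_{n,1},\dots,\xi_{n,i}$ with $|G|\le1$. Then $n^{-1/2}\sum_i\xi_{n,i}$ converges in law to $N(0,\sigma^2)$.

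Let $X$ and processes $X^{(n)}$ satisfy (B1) with common constants and $a>1$. Suppose that the bivariate laws of $X^{(n)}$ converge weakly to those of $X$. Let $W$ be the centered Gaussian process, indexed by bounded Lipschitz functions, with covariance
\[
\Gamma(\varphi,\psi)=\lim_{n\to\infty}\frac1n\cov\Bigl(\sum_{i\le n}\varphi(X_i),\sum_{i\le n}\psi(X_i)\Bigr).
\]
For $\xi_{n,i}=\bar\varphi(X_i^{(n)})$, centered under the law of its own row, the covariance condition holds with $t_r=Cr^{-a}$. The variances converge by dominated convergence. The Cram\'er--Wold device thus gives
\begin{equation}\label{eq:clt}
n^{-1/2}\sum_{i\le n}\bar\varphi(X_i^{(n)})\stackrel d\longrightarrow W(\varphi),\qquad\text{jointly for finitely many }\varphi.
\end{equation}
The same covariance bound shows that
\begin{equation}\label{eq:lln}
\var\Bigl(n^{-1}\sum_{i\le n}\varphi_n(X_i^{(n)})\Bigr)\longrightarrow0
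\end{equation}
if the $\varphi_n$ are uniformly bounded and uniformly Lipschitz.

\begin{proof}[Proof of Theorems \ref{t:pos} and \ref{t:boot}]
We prove a statement for arrays. Let $X^{(n)}$ be as above. Suppose that $(X,h,f)$ and all $(X^{(n)},h_n,f_n)$ satisfy (B1)--(B3) with common constants, that $h_n\to h$ locally uniformly, and that $\sup_nf_n$ is locally bounded. We show that the normalized $U$-statistic of the $n$th row converges in law to a variable $Z$ determined by $X$ and $h$. Let $T_n$ denote the seminorm $T$ for the process $X^{(n)}$.

\emph{Step 1: Approximation by kernels of finite rank.}
For $M\ge1$ let $\varrho_M(x)=\min\{1,(2-|x|/M)_+\}$, and let $[\,\cdot\,]_M$ denote truncation at $\pm M$. Put
\[
h_{n,M}(x,y)=\varrho_M(x)\varrho_M(y)[h_n(x,y)]_M,
\]
and define $h^M$ from $h$ in the same way. An increment of $h_{n,M}$ exceeds the corresponding increment of $h_n$ in modulus by at most $\Delta$. Hence $h_n-h_{n,M}$ satisfies $(\mathrm L_m)$ with $3F_n$, where $F_n$ comes from Lemma~\ref{l:env}.

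Moreover, $|h_n-h_{n,M}|\le|h_n|$, and the difference vanishes where $|x|,|y|,|h_n|\le M$. Choose $\nu'\in(\max\{2,\eta\},\nu)$ with $a>a_m(\eta,\nu')$. By the inequalities of H\"older and Markov, $\|h_n-h_{n,M}\|_{(\nu')}\to0$ as $M\to\infty$, uniformly in $n$. Lemma~\ref{l:main} yields
\[
\sup_nT_n(h_n-h_{n,M})\to0\qquad\text{and likewise}\qquad T(h-h^M)\to0.
\]

For fixed $M$, the kernels $h_{n,M}$ and $h^M$ have a common compact support and a common Lipschitz constant, and $h_{n,M}\to h^M$ uniformly. The piecewise multilinear interpolants of $h^M$ on the grids $2^{-j}\Z^{2d}$ have the same Lipschitz bound and converge uniformly to $h^M$. They are symmetric finite sums of products of bounded Lipschitz functions. We apply Lemma~\ref{l:main} again, now with constant $F$. It shows that sufficiently fine interpolants $g_M$ satisfy
\begin{equation}\label{eq:approx}
\lim_{M\to\infty}T(h-g_M)=0,\qquad\lim_{M\to\infty}\limsup_{n\to\infty}T_n(h_n-g_M)=0.
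\end{equation}

\emph{Step 2: Passage to the limit.}
Let $g=\sum_l\varphi_l\otimes\psi_l$ be a symmetric finite sum of this kind. By \eqref{eq:clt} and \eqref{eq:lln},
\[
\frac1n\sum_{i\ne j}\bar g(X_i^{(n)},X_j^{(n)})\stackrel d\longrightarrow Z(g):=\sum_l\bigl[W(\varphi_l)W(\psi_l)-\cov(\varphi_l(X_1),\psi_l(X_1))\bigr].
\]
Applying this with $X^{(n)}=X$ and using Fatou's lemma, we get $\E|Z(g)-Z(g')|\le2T(g-g')$. So $Z(g_M)$ converges in $L_1$ to some $Z$, which is the same for all such sequences with $T(h-g_M)\to0$. Since $\bar h_n=h_n$, the array statement follows from \eqref{eq:approx} and \cite[Theorem 4.2]{B68}.

Each $Z(g_M)$ lies in the sum of the Wiener chaoses of orders $0$ and $2$. On this space the $L_1$- and $L_2$-norms are equivalent, and every element has the form $c_0+\sum_k\lambda_k(N_k^2-1)$ with $\sum_k\lambda_k^2<\infty$; see \cite[Chapters 5 and 6]{J97}. Thus $Z$ has this form. If $\var(Z)>0$, some $\lambda_k$ is nonzero, and so $Z$ has a continuous distribution function.

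\emph{Step 3: Diagonal terms.}
The variables $h_n(X_1^{(n)},X_1^{(n)})$ converge in law to $h(X_1,X_1)$. If their absolute means converge to $\E|h(X_1,X_1)|<\infty$, they are uniformly integrable. Replacing $h_n$ by $h_{n,M}$ on the diagonal then causes an $L_1$-error that is uniformly small for large $M$. By \eqref{eq:lln},
\[
n^{-1}\sum_{i\le n}h_n(X_i^{(n)},X_i^{(n)})\stackrel{\PP}\longrightarrow\E h(X_1,X_1).
\]

\emph{Step 4: Conclusion.}
A constant array gives Theorem~\ref{t:pos}. In Theorem~\ref{t:boot}, only countably many convergences in probability are assumed. We can therefore shrink the sets $\mathfrak X_n$, keeping $\PP(\mathbb X_n\in\mathfrak X_n)\to1$, so that all of them hold along every sequence $x_n\in\mathfrak X_n$. Along such a sequence the functions $f(\cdot,\widehat\theta_n)$ are locally uniformly bounded. Hence the pointwise convergence $h(\cdot,\cdot,\widehat\theta_n)\to h(\cdot,\cdot,\theta)$ is locally uniform. Steps 1--3 apply along every such sequence, which proves weak convergence in probability. When $\var(Z)>0$, uniform convergence of the distribution functions follows from P\'olya's theorem.
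\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
Let $a=a_m$.

\emph{Step 1: The process.}
A \emph{refresh chain} with law $\mu$ and holding time $L\ge1$ is a stationary Markov chain, indexed by $\Z$, with the following transitions. With probability $1/L$ the state is replaced by an independent draw from $\mu$, and otherwise it is kept. If $\mu$ is centered with variance $\sigma^2$, the autocovariances are $\sigma^2(1-1/L)^{|r|}\ge0$. Their sum over $r\in\Z$ is at least $\sigma^2L$.

For $k\ge1$ put
\[
\vartheta=\frac1{4a},\quad\varepsilon_k=4^{-k},\quad\Lambda_k=4^{k/(v-u)},\quad p_k=\frac1{2\Lambda_kk^{1+2\vartheta}},\quad
x_k=\begin{cases}1+k^\vartheta,&m=1,\\ \varepsilon_k,&m=2.\end{cases}
\]
Then $\Lambda_k\ge4^k$, $\sum_kp_k\le1/6$ and $\Lambda_k^u/\varepsilon_k=\Lambda_k^v$. Take independent refresh chains $\xi_k,\zeta_k$, $k\ge1$, as follows.
\begin{itemize}
\item $\xi_k$ equals $\pm1$ with probability $p_k/2$ each and $0$ otherwise. Its holding time is $L_k=(p_kx_k)^{-1/a}$.
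\item $\zeta_k$ is uniform on $\{-1,1\}$. Its holding time is $L_k'=\varepsilon_k^{-1/a}$.
\end{itemize}
Both sequences of holding times exceed $1$ and grow by a factor of at least $4^{1/a}$ per step.

Call $k$ \emph{active} at time $t$ if $\xi_k(t)\ne0$. Almost surely, only finitely many indices are active at each time. Let $O_t=x_k\xi_k(t)$ for the active index $k$ with the largest $x_k$, and let $O_t=0$ if no index is active. Let $B_t=\sum_k\varepsilon_k\zeta_k(t)\in[-1/3,1/3]$. Finally, let $(J_t)$ be i.i.d., independent of the chains, with $q_j=\PP(J_t=j)$ proportional to $\exp(-e^j)$ for $j\ge0$. Define
\[
X_t=\begin{cases}B_t,&O_t=0,\\ O_t,&O_t\ne0\end{cases}\quad(m=1),\qquad
X_t=\begin{cases}B_t,&J_t=0,\\ 3J_t+O_t,&J_t\ge1\end{cases}\quad(m=2).
\]
This process is stationary and integrable.

\emph{Step 2: Dependence.}
Redraw the states of all chains at time $0$ independently. Keep all later refresh times, refresh values and variables $J_t$. The resulting process $(\widetilde X_t)_{t\ge1}$ has the law of $(X_t)_{t\ge1}$ and is independent of $(X_t)_{t\le0}$. The two versions of $\zeta_k(t)$ differ with probability at most $e^{-t/L_k'}$. Those of $\xi_k(t)$ differ with probability at most $2p_ke^{-t/L_k}$.

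If all $\xi_k(t)$ agree, then $|X_t-\widetilde X_t|\le|B_t-\widetilde B_t|$. Otherwise, let $k$ be the index of disagreement with the largest $x_k$. If an index $l$ with $x_l>x_k$ is active, then $O_t=\widetilde O_t$. If not, then $|O_t|,|\widetilde O_t|\le x_k$. In either case $|X_t-\widetilde X_t|\le|B_t-\widetilde B_t|+2x_k$. Therefore
\begin{equation}\label{eq:taubound}
\E|X_t-\widetilde X_t|\le2\sum_k(L_k')^{-a}e^{-t/L_k'}+4\sum_kL_k^{-a}e^{-t/L_k}\le Ct^{-a},
\end{equation}
where the last bound uses the geometric growth of the holding times. This proves (B1).

\emph{Step 3: The kernel.}
Two values of $B_t$ with different $k$th signs are at least $\varepsilon_k$ apart. So there is a $(2/\varepsilon_k)$-Lipschitz function $\psi_k:\R\to[-1,1]$ that vanishes outside $(-1,1)$ and satisfies $\psi_k(B_t)=\zeta_k(t)$.

Let $\varphi_k$ consist of two triangular bumps, of height $+1$ at $c_k+x_k$ and of height $-1$ at $c_k-x_k$. For $m=1$, take $c_k=0$ and half-width $(x_{k+1}-x_k)/3$. For $m=2$, take $c_k=3j_k$ and half-width $\varepsilon_k/4$, where $j_k$ is the largest $j\ge1$ with $q_j\ge q_1k^{-\vartheta}$. Note that $j_k\to\infty$. In both cases the supports of the $\varphi_k$ are disjoint, form a locally finite family and avoid $[-1,1]$. The two peaks are the only possible values of $X_t$ in the support of $\varphi_k$. Set
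\[
h(x,y)=\sum_{k\ge1}\Lambda_k^u\,[\varphi_k(x)\psi_k(y)+\psi_k(x)\varphi_k(y)].
\]
Then $h$ is symmetric and $h(x,x)=0$. Furthermore,
\begin{equation}\label{eq:read}
\psi_k(X_t)=\zeta_k(t)\one_{E_t},\qquad\varphi_k(X_t)=\xi_k(t)\one_{E_{k,t}}.
\end{equation}
Here $E_t=\{O_t=0\}$ for $m=1$ and $E_t=\{J_t=0\}$ for $m=2$. The event $E_{k,t}$ says that no $l$ with $x_l>x_k$ is active at time $t$ and, for $m=2$, that $J_t=j_k$.

We have $|h(x,y)|\le G_0(x)+G_0(y)$ with $G_0=\sum_k\Lambda_k^u|\varphi_k|$, and $\E G_0(X_1)^\nu\le\sum_k\Lambda_kp_k<\infty$. The variables in \eqref{eq:read} are centered, so $h$ is degenerate. This proves (B2).

\emph{Step 4: Smoothness.}
We use
\begin{equation}\label{eq:prod}
|\varphi_k(x)\psi_k(y)-\varphi_k(\bar x)\psi_k(\bar y)|\le\frac2{\varepsilon_k}|\varphi_k(x)|\,|y-\bar y|+|\varphi_k(x)-\varphi_k(\bar x)|.
\end{equation}

Let $m=1$. Then $\operatorname{Lip}(\varphi_k)\le Ck$, and $k\le|x|^{1/\vartheta}$ on the support of $\varphi_k$. Put
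\[
G=\sum_k\Lambda_k^v|\varphi_k|,\qquad H(x)=|x|^{1/\vartheta}\Lambda_1^{u|x|^{1/\vartheta}}.
\]
By \eqref{eq:prod}, we may take the continuous modulus
\[
f(x,\bar x,y,\bar y)=C[G(x)+G(y)+H(x)+H(\bar x)+H(y)+H(\bar y)].
\]
The function $G$ is evaluated only at the arguments that are not shifted in \eqref{eq:B3}. Also, $H(x_k+A)=\Lambda_k^{u+o(1)}\le C\Lambda_k^v$. Consequently, the integrand in (B3$^+$) is at most $C\Lambda_kx_k$ on the event $\{\max_{i\le5}|Y_i|=x_k\}$, which has probability at most $5p_k$. Off these events it is bounded. As $\sum_k\Lambda_kx_kp_k<\infty$, condition (B3$^+$) holds.

Let $m=2$. Choose continuous $\chi_k:\R\to[0,1]$ equal to $1$ on the support of $\varphi_k$ and equal to $0$ at distance at least $\varepsilon_k/2$ from its peaks. The function $G=\sum_k\Lambda_k^v\chi_k$ is continuous, and \eqref{eq:prod} allows $f=C[G(x)+G(\bar x)+G(y)+G(\bar y)]$. Under any coupling,
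\[
\E\bigl[G(Y_1)^\eta(1+|Y_5|)\bigr]\le\sum_k\Lambda_k\bigl[p_k(1+k^\vartheta)+\E|X_1|\one_{\{|X_1|>k^\vartheta\}}\bigr].
\]
The sum is finite because the tails of $X_1$ decay doubly exponentially. So (B3$^+$) holds with $A=0$.

\emph{Step 5: Divergence.}
We have $nU_n=nV_n=\sum_kS_{k,n}$, an almost surely finite sum, where
\[
S_{k,n}=\frac{2\Lambda_k^u}{n}\sum_{i\le n}\varphi_k(X_i)\sum_{j\le n}\psi_k(X_j).
\]
Changing the signs of any collection of chains preserves their joint law. By \eqref{eq:read}, a sign change of $\zeta_k$ reverses $\psi_k(X_t)$ for all $t$ and leaves all other variables in \eqref{eq:read} unchanged. The same is true of $\xi_k$ and $\varphi_k(X_t)$. This has two consequences. First, the Gaussian variables $W(\varphi_1),W(\psi_1),W(\varphi_2),\dots$ are independent. Second, the $S_{k,n}$ may be multiplied by independent random signs without changing their joint law. With \eqref{eq:clt} we obtain, for every $k_1\in\N$ and $z\in\R$,
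\begin{equation}\label{eq:cf}
\limsup_n|\E e^{\mathrm iznU_n}|\le\lim_n\E\prod_{k\le k_1}|\cos(zS_{k,n})|=\prod_{k\le k_1}\E|\cos(z\gamma_kN_1N_2)|,
\end{equation}
where $\gamma_k^2=4\Lambda_k^{2u}\Gamma(\varphi_k,\varphi_k)\Gamma(\psi_k,\psi_k)$.

The events $E_t$ are independent of $\zeta_k$, and $\PP(E_0\cap E_r)\ge c$. The events $E_{k,t}$ are independent of $\xi_k$. The probability $\PP(E_{k,0}\cap E_{k,r})$ is at least $c$ for $m=1$ and at least $ck^{-2\vartheta}$ for $m=2$. Summing autocovariances gives
\[
\Gamma(\psi_k,\psi_k)\ge cL_k',\qquad\Gamma(\varphi_k,\varphi_k)\ge ck^{-2\vartheta(m-1)}p_kL_k.
\]
In both cases, therefore,
\[
\gamma_k^2\ge c\,\Lambda_k^{2u-1+[1+m(v-u)]/a}\,k^{-(1-1/a)-4\vartheta}=\frac ck.
\]
Moreover,
\[
\bigl(\E|\cos(wN_1N_2)|\bigr)^2\le\E\cos^2(wN_1N_2)=\tfrac12+\tfrac12(1+4w^2)^{-1/2}\le1-c\min\{1,w^2\}.
\]
Hence, for $z\ne0$, the last product in \eqref{eq:cf} tends to $0$ as $k_1\to\infty$. So $\E e^{\mathrm iznU_n}\to0$ for all $z\ne0$. Esseen's inequality \cite{E68} states that
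\[
\sup_x\PP(|Y-x|\le M)\le CM\int_{-1/M}^{1/M}|\E e^{\mathrm izY}|\,dz
\]
for any real random variable $Y$ and $M>0$. Now \eqref{eq:escape} follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bootneg}]
Keep the kernel of the preceding proof. Let $X^{[l]}$ be the process obtained by setting $L_k=L_k'=1$ for $k\le l$. All these processes have the same marginal law $P$ and obey \eqref{eq:taubound} with the same constant. Our verification of (B2) and (B3$^+$) used only $P$, so these conditions hold uniformly in $l$.

Take the i.i.d.\ sequence $X^{[\infty]}$ as data. By the classical limit theorem, $nU_n$ has a limit with variance $2\int h^2\,d(P\otimes P)>0$. Build $X^{[l]}$ and $X^{[\infty]}$ from the same $J_t$ and the same chains with $k\le l$. Then $|X_t^{[l]}-X_t^{[\infty]}|\le\varepsilon_l$ outside an event of probability at most $2\sum_{k>l}p_k$. Hence the bivariate laws converge as $l\to\infty$.

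For each fixed $l$, relation \eqref{eq:escape} holds for $X^{[l]}$, because $\gamma_k^2\ge c/k$ for $k>l$. If $l(n)\to\infty$ slowly enough, it also holds along the array $X^{[l(n)]}$. Let the bootstrap process be a copy of $X^{[l(n)]}$ that is independent of the data. The law of $nU_n^*$ is symmetric, as one sees by changing the signs of all $\zeta_k$. The assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:delta}]
Here $\eta=1/(1-\delta)$, and $\nu$ is any number greater than $\eta+1$. The function $\nu\mapsto a_1(\eta,\nu)$ is continuous and strictly decreasing, and $a_1(\eta,\eta+1)=b(\delta)$.

If $a\ge b(\delta)$, then $a>a_1(\eta,\nu)$, and Theorems~\ref{t:pos} and \ref{t:boot} apply. For the bootstrap, the factor $|Y_5^*|$ in (A3$^*$)(i) of \cite{L12} is removed by taking $Y_5^*$ independent of the other variables. This gives a uniform bound, since weak convergence keeps $\E(|X_1^*|\mid\mathbb X_n)$ away from zero with probability tending to one. If $a<b(\delta)$, choose $\nu>\eta+1$ with $a_1(\eta,\nu)>a$ and use Theorems~\ref{t:neg} and \ref{t:bootneg}. This proves (i).

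By monotonicity, $\sum_rr\tau_r^\delta<\infty$ implies $\tau_r=O(r^{-2/\delta})$. The same holds uniformly for the bootstrap coefficients. So the basic condition suffices if $2/\delta\ge b(\delta)$. If $2/\delta<b(\delta)$, choose $\nu>\eta+1$ with $a_1(\eta,\nu)>2/\delta$. The counterexamples then satisfy the basic condition. Finally, $2/\delta\ge b(\delta)$ is equivalent to $\delta^2-3\delta+1\le0$, which proves (ii).
\end{proof}

\subsection{Proofs of auxiliary results}

Lemma~\ref{l:env} is a weak form of the duality theorem for marginal problems \cite{K84}. We give a direct proof, modelled on the passage from a maximal matching to a vertex cover.

\begin{proof}[Proof of Lemma \ref{l:env}]
For $A=0$ let $f_0=f$ and $r=4$. For $A>0$ let $r=2$ and
\[
f_0(x,y)=\max_{w_1,w_2\in[-A,A]^d}f(x,x+w_1,y,y+w_2).
\]
Then $f_0$ is continuous on $(\R^d)^r$, and $\E f_0^\eta\le K$ under every coupling of $r$ copies of $P$. For $\lambda\in\{1,2,4,\dots\}$, write $\{f_0>\lambda\}$ as a countable union of open products $V_{n,1}\times\dots\times V_{n,r}$.

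Start with $P_1=\dots=P_r=P$. At step $n$ let $w=\min_iP_i(V_{n,i})$. If $w>0$, set aside $w$ times the product of the normalized restrictions of $P_i$ to $V_{n,i}$, and subtract its marginals from the $P_i$. After this step, $P_i(V_{n,i})=0$ for some $i=i(n)$.

The sum of all measures set aside is concentrated on $\{f_0>\lambda\}$. Adding a multiple of the product of the leftover marginals turns it into a coupling. Its mass is therefore at most $K\lambda^{-\eta}$. The $i$th leftover marginal vanishes on $\bigcup_{n:\,i(n)=i}V_{n,i}$, so this union has $P$-measure at most $K\lambda^{-\eta}$. Thus $W_\lambda=\bigcup_nV_{n,i(n)}$ satisfies $P(W_\lambda)\le rK\lambda^{-\eta}$, and each point of $\{f_0>\lambda\}$ has one of its $r$ components in $W_\lambda$.

The function $F=\max\{1,\sup_\lambda2\lambda\one_{W_\lambda}\}$ has the required tail, and $f_0(z_1,\dots,z_r)\le\max_iF(z_i)$.
\end{proof}

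For the rest of the paper, $X$ and $F$ are as in Lemma~\ref{l:main}, and constants depend only on the quantities listed there. For a mesh $\varepsilon\in(0,1]$ and $k\in\Z^d$, define
\[
e_k(x)=\prod_{i=1}^d(1-|x_i/\varepsilon-k_i|)_+,\qquad\Box_k=\varepsilon k+[-\varepsilon,\varepsilon]^d,\qquad\pi_k=\int e_k\,dP.
\]
The tents $e_k$ have supports $\Box_k$, sum to one and satisfy
\begin{equation}\label{eq:tent}
\sum_k|e_k(x)-e_k(z)|\le2\min\{1,|x-z|/\varepsilon\}.
\end{equation}
We attach to each cell the number
\[
\omega(k)=\min\Bigl\{1,\ \inf_{z\in\R^d}F(z)(\varepsilon+|z-\varepsilon k|)\Bigr\}\in[\varepsilon,1].
\]
It is large when the cell is far from all points at which $F$ is small. The next lemma shows that $\omega(k)$ can take the place of the mesh $\varepsilon$ in a variance bound.

\begin{lem}\label{l:var}
Let $I$ be an interval of at most $R$ time points. Let $D\subset\Z^d$ be finite, with $\omega(k)\ge\omega$ on $D$ for some $\omega\in[\varepsilon,1]$. Put $\Phi=\sum_{k\in D}z_ke_k$, where $\|z_k\|\le1$ and one of the following holds:
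\begin{itemize}
\item[(a)] the $z_k$ are nonrandom elements of a finite-dimensional $L_q$-space, $2\le q<\infty$;
\item[(b)] the $z_k$ are real and $\F_{i_0}$-measurable for some $i_0<\min I$, and $q=2$.
\end{itemize}
Let $\chi=\sum_{k\in D}\one_{\{z_k\ne0\}}e_k$. Suppose that $\E\int\chi\,dP\le\pi$ and $\E\chi(X_i)\le\pi$ for all $i\in I$, where $\pi>0$. Then
\[
\E\Bigl\|\sum_{i\in I}\bar\Phi(X_i)\Bigr\|^2\le CqR\,\pi^{1-1/a}\omega^{-1/a}.
\]
\end{lem}

\begin{proof}
We may assume $\pi\le1$. Our starting point is
\begin{equation}\label{eq:DM}
\E\Bigl\|\sum_{i\in I}\bar\Phi(X_i)\Bigr\|^2\le4q\sum_{i,j\in I,\ i\le j}\E\bigl[\|\bar\Phi(X_i)\|\,\|\E(\bar\Phi(X_j)\mid\F_i)\|\bigr].
\end{equation}
This inequality holds for every adapted, centered, square integrable sequence in $L_q$, by Dedecker and Merlev\`ede \cite[Lemma 1.1 and Theorem 2.1 with $p=2$]{DM15}. That covers case (a). In case (b) it follows by expanding the square.

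If $\Phi(x)\ne\Phi(z)$, then $x$ or $z$ lies in $\Box_k$ for some $k\in D$. In that case $\omega\le(d+1)F(z)(\varepsilon+|x-z|)$. Together with \eqref{eq:tent}, this gives
\[
\|\Phi(x)-\Phi(z)\|\le CF(z)|x-z|/\omega\qquad\text{whenever }F(z)<\infty.
\]
Also, $\|\bar\Phi(X_i)\|\le2$ and $\E\|\bar\Phi(X_i)\|\le2\pi$. So each expectation on the right of \eqref{eq:DM} is at most $4\pi$.

For $j=i+r$ with $r\ge1$, take $\widetilde X$ from \eqref{eq:couple}. Then $\E(\bar\Phi(X_j)\mid\F_i)=\E(\Phi(X_j)-\Phi(\widetilde X)\mid\F_i)$. We split according to whether $F(\widetilde X)>\mu$, an event independent of $\F_i$. For any $\mu\ge1$, the expectation in \eqref{eq:DM} is then at most
\[
C(\pi\mu^{-\eta}+\mu r^{-a}/\omega)=C\pi\bigl[\mu^{-\eta}+\mu(r/r_0)^{-a}\bigr],\qquad r_0=(\pi\omega)^{-1/a}\ge1.
\]
By \eqref{eq:av}, there is a $\beta$ with $1/\eta<\beta<a-1$. Use the bound $4\pi$ for $r\le r_0$, and take $\mu=(r/r_0)^\beta$ for $r>r_0$. The sum over $r\ge0$ is at most $C\pi r_0$, as required.
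\end{proof}

Next we estimate a single piece of the kernel expansion.

\begin{lem}\label{l:atom}
Let $g=\sum_{k\in D_1,\,l\in D_2}b_{kl}\,e_k\otimes e_l$, where $D_1,D_2$ are finite and nonempty and $|b_{kl}|\le1$. Suppose that $\omega(\cdot)\ge\omega_i$ on $D_i$, where $\omega_1,\omega_2\in[\varepsilon,1]$. Suppose also that, for some $p\in(0,1]$,
\[
Q\Bigl(\bigcup_{b_{kl}\ne0}\Box_k\times\Box_l\Bigr)\le p\qquad\text{for all }Q\in\mathcal Q.
\]
Then, with $\ell=\log(8\,\#D_2/(p\varepsilon))$,
\[
T(g)\le C\Bigl(\frac{p^{a-1}}{\varepsilon}\Bigr)^{1/a}+C\ell^3\Bigl(\frac{p^{a-1}}{\omega_1\omega_2}\Bigr)^{1/(2a)}.
\]
\end{lem}

\begin{proof}
Put $s=2a/(a-1)$ and $R_0=(p\varepsilon)^{-1/a}\ge1$. We write $\|\cdot\|_2$ for the norm of $L_2(\PP)$.

\emph{Step 1: Time blocks.}
For $R\in\{1,2,4,\dots\}$ and $b\ge0$, let $I_{R,b}=\{bR+1,\dots,(b+1)R\}\cap[1,n]$. Assign to a pair $(i,j)$ with $j\ge i+2$ the largest $R$ for which the block indices of $i$ and $j$ differ by at least two. This partitions these pairs into products $I\times J=I_{R,b}\times I_{R,b'}$ with
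\begin{equation}\label{eq:types}
(b,b')\in\{(2w,2w+2),\ (2w,2w+3),\ (2w+1,2w+3)\},\qquad w\ge0.
\end{equation}
At scale $R$ there are at most $3n/(2R)$ nonempty products. Each has $\min J-\max I\ge R$ and contains only pairs with $j-i<4R$.

Since $\E|\bar g(X_i,X_j)|\le4p$, the adjacent pairs and the scales $R<R_0$ contribute at most $CpR_0$ to $T(g)$. This is the first term of the assertion.

For a nonempty product $I\times J$ of scale $R$, write
\[
Y=\sum_{i\in I,\,j\in J}\bar g(X_i,X_j)=\sum_{j\in J}\sum_l\alpha_l\bar e_l(X_j),\qquad\alpha_l=\sum_{i\in I}\sum_kb_{kl}\bar e_k(X_i).
\]
Let $M_\infty=\max_l|\alpha_l|$ and $M_s=(\sum_l\pi_l|\alpha_l|^s)^{1/s}$. These variables are measurable with respect to $\mathcal G=\F_{\max I}$. Apply Lemma~\ref{l:var}(a) with counting measure on $D_2$, with $q=\ell$ and $\pi=1$. The rows of $(b_{kl})$ have norm at most $(\#D_2)^{1/\ell}\le e$, so
\begin{equation}\label{eq:Minf}
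\|M_\infty\|_2\le C\sqrt{\ell R}\,\omega_1^{-1/(2a)}.
\end{equation}

\emph{Step 2: One product of blocks.}
We use the following slicing twice. Let $t_0=\lceil\log_2(1/p)\rceil$, and let finitely many numbers $y_k\ge0$ satisfy $\sum_k\pi_ky_k^s\le S^s$. Assign $k$ to the slice $D^{(t)}$, where $t$ is the least integer in $\{0,\dots,t_0\}$ with $y_k\le2^{(t+1)/s}S$. If there is none, take $t=t_0$. Let $\mu_t$ be the maximum of $y_k$ on $D^{(t)}$, with $\mu_t=0$ for an empty slice. By Markov's inequality and the definitions,
\begin{equation}\label{eq:slice}
\sum_{k\in D^{(t)}}\pi_k\le2^{-t},\qquad2^{-t/s}\mu_t\le\begin{cases}2S,&t<t_0,\\ p^{1/s}\max_ky_k,&t=t_0.\end{cases}
\end{equation}

First take $y_k=(\sum_l\pi_l|b_{kl}|^s)^{1/s}\le1$. The hypothesis for $Q=P\otimes P$ allows $S=p^{1/s}$. On each slice with $\mu_t>0$, divide the rows by $\mu_t$. Then apply Lemma~\ref{l:var}(a) in the $L_s$-space with weights $(\pi_l)$, taking $\pi=2^{-t}$. Since $(1-1/a)/2=1/s$, summation over the slices gives
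\begin{equation}\label{eq:Ms}
\|M_s\|_2\le C\ell\sqrt R\,p^{1/s}\omega_1^{-1/(2a)}.
\end{equation}

Next take $y_l=|\alpha_l|$ and $S=M_s$. The slices are now $\mathcal G$-measurable. The function $\chi_t=\sum_{l\in D^{(t)}}e_l$ is $(2/\varepsilon)$-Lipschitz and has $P$-integral at most $2^{-t}$. If $R\ge R_0$, then \eqref{eq:couple} yields
\[
\E\chi_t(X_j)\le2^{-t}+2\tau_R/\varepsilon\le2^{-t}+2Kp\le C2^{-t},\qquad j\in J,\ t\le t_0.
\]
Apply Lemma~\ref{l:var}(b) to the coefficients $\one_{\{l\in D^{(t)}\}}\alpha_l/\mu_t$, with $0/0=0$. By the Cauchy--Schwarz inequality and \eqref{eq:Minf}--\eqref{eq:Ms}, for $R\ge R_0$,
\begin{align}
\E|Y|&\le C\sqrt R\,\omega_2^{-1/(2a)}\sum_{t\le t_0}2^{-t/s}\|\mu_t\|_2\notag\\
&\le C\sqrt R\,\omega_2^{-1/(2a)}\bigl(\ell\|M_s\|_2+p^{1/s}\|M_\infty\|_2\bigr)
\le C\ell^2R\,p^{1/s}(\omega_1\omega_2)^{-1/(2a)}.\label{eq:fine}
\end{align}
Using \eqref{eq:fine} at every scale would cost a factor $\log n$. The next step removes it.

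\emph{Step 3: Cancellation within a scale.}
Write $Y=M_\infty H$, where $H=\sum_{j\in J}\bar\Phi(X_j)$ and $\Phi=\sum_l(\alpha_l/M_\infty)e_l$. The function $\Phi$ is $\mathcal G$-measurable, bounded by one and $(2/\varepsilon)$-Lipschitz. Thus
\[
\E|\E(\bar\Phi(X_{i+r})\mid\F_i)|\le2\tau_r/\varepsilon\qquad\text{for }i\ge\max I.
\]
As $|\bar\Phi|\le2$, it follows that $\|\E(H\mid\mathcal G)\|_2\le CR^{1-a/2}\varepsilon^{-1/2}$. Now expand $H^2$ and separate the lags up to some $\rho\ge1$ from the larger ones. This gives
\[
\E(H^2\mid\mathcal G)\le CR\rho+V,\qquad\text{where }V\ge0\text{ and }\E V\le CR\rho^{1-a}/\varepsilon.
\]

Split the products of scale $R$ into six families, according to their type in \eqref{eq:types} and the parity of $w$. A family has at most $n/R$ members, and each member ends before the next one begins. So, along a family, the variables $Y_w-\E(Y_w\mid\mathcal G_w)$ are martingale differences. The $L_1$-norm of a martingale starting at zero is at most a universal constant times the mean of its conditional square function \cite{BG70}. Since $\|M_\infty\|_2\le C(\ell R/\varepsilon)^{1/2}$ by \eqref{eq:Minf}, we obtain
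\begin{align*}
\E\Bigl|\sum_wY_w\Bigr|
&\le\sum_w\E|\E(Y_w\mid\mathcal G_w)|+C\,\E\Bigl(R\rho\sum_wM_{\infty,w}^2\Bigr)^{1/2}+C\sum_w\E\bigl[M_{\infty,w}V_w^{1/2}\bigr]\\
&\le Cn\sqrt\ell\,\varepsilon^{-1}\bigl[R^{(1-a)/2}+(R\rho/n)^{1/2}+\rho^{(1-a)/2}\bigr].
\end{align*}
Take $\rho=(n/R)^{1/a}$. After division by $n$, the scale $R$ contributes at most
\begin{equation}\label{eq:crude}
C\sqrt\ell\,\varepsilon^{-1}\bigl[R^{-1/s}+(R/n)^{1/s}\bigr].
\end{equation}

\emph{Step 4: Summation over the scales.}
Put $R_1=1/(p\varepsilon^s)$. By \eqref{eq:crude}, the scales with $R_1\le R\le n/R_1$ contribute at most $C\sqrt\ell\,p^{1/s}$ in total. At most $C\ell$ other scales lie between $R_0$ and $n$. By \eqref{eq:fine}, each of them contributes at most $C\ell^2p^{1/s}(\omega_1\omega_2)^{-1/(2a)}$. Together these give the second term of the assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:main}]
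Let $\sigma=\|g\|_{(\nu)}\le K$. We may assume $\sigma>0$.

\emph{Step 1: Expansion of a continuous kernel.}
For $j\ge0$ and $\varepsilon=2^{-j}$, let $c_{kl}$ be a value of $g$ of least modulus on $\Box_k\times\Box_l$. Put $g_j=\sum_{k,l}c_{kl}\,e_k\otimes e_l$ and $g_{-1}=0$. Then $|g_j|\le|g|$ and $g_j\to g$ pointwise. Since the grids are nested,
\[
g_j-g_{j-1}=\sum_{k,l}b_{kl}\,e_k\otimes e_l,\qquad b_{kl}=c_{kl}-g_{j-1}(\varepsilon k,\varepsilon l).
\]
If a tent of mesh $2\varepsilon$ is positive at $\varepsilon k$, its support contains $\Box_k$ and is contained in $\Box_k^+=\varepsilon k+[-3\varepsilon,3\varepsilon]^d$. Consequently,
\begin{align}
|b_{kl}|&\le2|g(x,y)|&&\text{for all }(x,y)\in\Box_k\times\Box_l,\label{eq:dom}\\
|b_{kl}|&\le\operatorname{osc}(g,\Box_k^+\times\Box_l^+)&&\text{if }j\ge1,\label{eq:osc}
\end{align}
where $\operatorname{osc}$ denotes the supremum minus the infimum.

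We split $g_j-g_{j-1}$ into \emph{pieces} by grouping the pairs $(k,l)$ with
\[
B/2<|b_{kl}|\le B,\qquad2^i\le1+|\varepsilon k|+|\varepsilon l|<2^{i+1},\qquad\omega_1\le\omega(k)<2\omega_1,\qquad\omega_2\le\omega(l)<2\omega_2.
\]
Here $B\in2^{\Z}$, $i\ge0$ and $\omega_1,\omega_2\in\{1,2^{-1},\dots,2^{-j}\}$. By \eqref{eq:dom}, the moduli of the pieces at one level sum to at most $2|g|$. Dominated convergence, for each fixed $n$, shows that $T(g)$ is at most the sum of the values of $T$ on all pieces.

Each nonempty piece is $B$ times a kernel of the kind treated in Lemma~\ref{l:atom}, with $\#D_2\le C(2^i/\varepsilon)^d$. As $\E|X_1|\le K$, its cells have total $Q$-measure at most $C2^{-i}$ for every $Q\in\mathcal Q$. In Steps 2 and 3 we find admissible values of $p$ for which
\begin{equation}\label{eq:star}
B\le C\sigma p^{-u},\qquad B/\varepsilon\le Cp^{-v},\qquad2^i\le C/p.
\end{equation}

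\emph{Step 2: The case $m=1$.}
After a dilation of $\R^d$, which changes only the constants, we may assume $A\ge8d$. On the cells of a piece, $|g|>B/4$ by \eqref{eq:dom}. If $j\ge1$, then \eqref{eq:osc} and $(\mathrm L_1)$ also give $F(x)+F(y)\ge cB/\varepsilon$ on these cells. We may therefore take
\[
p=\min\{1,\ C(\sigma/B)^\nu,\ C(\varepsilon/B)^\eta,\ C2^{-i}\}.
\]
For $j=0$, the third bound follows instead from $\|g\|_{(\eta)}\le K$. This choice satisfies \eqref{eq:star}.

The gain from the shifts is the inequality
\begin{equation}\label{eq:omega}
\omega_1\omega_2\ge c\,\varepsilon\min\{1,B\}.
\end{equation}
To prove it, let $(k,l)$ belong to the piece. If $\omega(k)=1$ or $\omega(l)=1$, the claim is immediate, and this covers $j=0$. Otherwise, take any $z,z'$ at which $F$ is finite, and put $\rho=|z-\varepsilon k|$ and $\rho'=|z'-\varepsilon l|$. Since $F\ge1$,
\begin{equation}\label{eq:FF}
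F(z)(\varepsilon+\rho)\,F(z')(\varepsilon+\rho')\ge\tfrac\varepsilon2[F(z)+F(z')](\varepsilon+\rho+\rho').
\end{equation}
If $\rho+\rho'\ge1$, the right side is at least $\varepsilon$. If $\rho+\rho'<1$, all points of $\Box_k^+\times\Box_l^+$ lie within distance $6d\varepsilon+\rho+\rho'\le A$ of $(z,z')$. Then \eqref{eq:osc} and $(\mathrm L_1)$, applied at $(z,z')$, yield
\[
B/2\le2[F(z)+F(z')](6d\varepsilon+\rho+\rho').
\]
So the right side of \eqref{eq:FF} is at least $c\varepsilon B$. Taking the infimum over $z$ and $z'$ proves \eqref{eq:omega}.

\emph{Step 3: The case $m=2$.}
Here we first use Lipschitz truncation, a standard device for pointwise inequalities such as $(\mathrm L_2)$; cf.\ Haj{\l}asz \cite{H96}. For $\lambda\in\{1,2,4,\dots\}$, the restriction of $g$ to $\{F\le\lambda\}^2$ is $4\lambda$-Lipschitz. Extend it to $\R^{2d}$ with the same constant, taking the zero function if the set is empty. Truncate the extension at $\pm\sigma\lambda^{\eta/\nu}$ and call the result $g^\lambda$. Put $g^{1/2}=0$.

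We have $Q(g^\lambda\ne g)\le C\lambda^{-\eta}$ for all $Q\in\mathcal Q$. By H\"older's inequality, $\|g-g^\lambda\|_{(1)}\to0$. Hence $T(g)\le\sum_\lambda T(g^\lambda-g^{\lambda/2})$. The kernel $g^\lambda-g^{\lambda/2}$ is $6\lambda$-Lipschitz, is bounded by $2\sigma\lambda^{\eta/\nu}$, and is nonzero with $Q$-probability at most $C\lambda^{-\eta}$.

Apply Step 1 to this kernel. By \eqref{eq:dom}, we may take
\[
p=\min\{1,\ C\lambda^{-\eta},\ C2^{-i}\}.
\]
Its nonempty pieces satisfy $B\le C\sigma\lambda^{\eta/\nu}$ and $B\le C\lambda\varepsilon$. The second bound follows from \eqref{eq:osc} for $j\ge1$, and from the first bound and $\eta<\nu$ for $j=0$. Thus \eqref{eq:star} holds again. In place of \eqref{eq:omega} we use only $\omega_1\omega_2\ge\varepsilon^2$.

\emph{Step 4: Summation over the pieces.}
Put $\Pi(\gamma,\gamma')=B^\gamma(B/\varepsilon)^{\gamma'}p^{a-1}$. By Lemma~\ref{l:atom} and the bounds on $\omega_1\omega_2$, the value of $T$ on a piece is at most
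\[
C\,\Pi(a-1,1)^{1/a}+C\ell^3\cdot\begin{cases}[\Pi(2a-1,1)+\Pi(2a-2,1)]^{1/(2a)},&m=1,\\ \Pi(2a-2,2)^{1/(2a)},&m=2.\end{cases}
\]
The assumption $a>a_m$ is equivalent to
\[
u(2a-m)+vm<a-1.
\]
Hence every pair $(\gamma,\gamma')$ that occurs satisfies $\gamma>0$ and $u\gamma+v\gamma'<a-1$.

By \eqref{eq:star}, the number $B$ is bounded by a constant times each of $\sigma p^{-u}$, $\varepsilon p^{-v}$ and $\min\{1,B\}p^{-u}$. For small $\beta>0$, apply these three bounds to the three factors of $B^\gamma=B^{\gamma-2\beta}B^\beta B^\beta$. This gives
\[
\Pi(\gamma,\gamma')\le C\sigma^{\gamma-2\beta}\varepsilon^\beta\min\{1,B\}^\beta p^{\,a-1-u\gamma-v\gamma'-(v-u)\beta}\le C(\sigma\varepsilon p\min\{1,B\})^\beta.
\]
Also, \eqref{eq:star} implies $\ell\le C\log(2/(p\varepsilon))$. So, for some $\kappa>0$, the value of $T$ on each piece is at most
\[
C(\sigma\varepsilon p\min\{1,B\})^\kappa.
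\]
Finally, $p\le C\min\{1,B^{-\nu}\}$ and $p\le C2^{-i}$. For $m=2$, in addition, $p\le C\lambda^{-\eta}$. We bound $p$ by the geometric mean of these quantities. The resulting series over $B\in2^{\Z}$, over $i$ and, for $m=2$, over $\lambda$ are geometric and converge. At level $j$ there are at most $(j+1)^2$ pairs $(\omega_1,\omega_2)$. Therefore
\[
T(g)\le C\sigma^\kappa\sum_{j\ge0}(j+1)^22^{-j\kappa}\le C\sigma^\kappa.\qedhere
\]
\end{proof}

\end{document}
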